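# What Survives a Shuffle: Permuted Granger Causality and Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical Granger causality deletes the history of a covariate and measures the loss in predictive ability. Permuted Granger causality shuffles that history instead, which leaves every observed value available to the predictor. The information that survives the shuffle is determined exactly. For a broad class of stationary Gaussian processes, including long-memory ones, and for nonlinear autoregressions with error correction, a long shuffled history is worth precisely its sum. The two measures of causality have the same limit in the absence of cointegration. Under cointegration, the shuffle retains a noisy measurement of the error-correction term, and the share of the causal effect that survives can be arbitrarily close to one. The two definitions nevertheless agree on whether causality is present. For Markov models with transition densities bounded above and below, the optimal predictor from $n$ shuffled rows is additive up to an excess risk of order $n^{-2}$, and the two measures differ by $\Lambda/n+o(1/n)$ for an explicit constant $\Lambda$.

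## 1 Introduction

A time series $x_t\in\mathbb R^p$ is Granger causal for a response $y_t$ when its history improves the best forecast of that response (Granger, 1969). Let $w_t=(y_t,z_t)\in\mathbb R^q$ collect the response and any conditioning variables, and put $\xi_t=(x_t,w_t)$. A subscript that is a set of times denotes the corresponding rows. The response is taken to be scalar, since a vector response can be treated one coordinate at a time. For an information set $\mathcal G$, write
$$R(\mathcal G)=\mathbb E\big(y_1-\mathbb E[y_1\mid\mathcal G]\big)^2 .$$

**Definition 1.** The series $x_t$ is Granger causal for $y_t$ given $z_t$ if $R(w_{\le0},x_{\le0})<R(w_{\le0})$.

### 1.1 Permuted Granger Causality

Shuffling a covariate is a common substitute for removing it (Nauta et al., 2019). Gade and Rodu (2023, Definition 4b) make the substitution part of the definition of causality. For a record of $n$ rows, their proposal reads as follows.

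**Definition 2.** Let $\tilde X_n$ contain the rows $x_{(-n,0]}$ in a uniformly random order, chosen independently of the data. Then $x_t$ is permuted Granger causal for $y_t$ given $z_t$ if $R(w_{(-n,0]},x_{(-n,0]})<R(w_{(-n,0]},\tilde X_n)$.

Work on permutation methods for time series has concentrated on the calibration of tests (for example, Romano and Tirlea, 2022). A prior question appears not to have been asked: does Definition 2 measure the same thing as Definition 1? An optimal predictor sees the exact value of every shuffled row. It may use the ordered responses, and the serial dependence of the covariate, to work out which rows came last.

### 1.2 Information in Unordered Samples

The zero-one law of Hewitt and Savage (1955) implies that a long unordered i.i.d. sample says almost nothing about any one coordinate. It was extended to countable Markov chains by Blackwell and Freedman (1964). Sums and symbol counts of discrete stationary sequences were studied by Berbee and den Hollander (1989), Georgii (1997), Petersen and Schmidt (1997), and Petersen and Thouvenot (2004). Telescoping sums are a known obstruction in this theory. For instance, the first state and the transition counts of a chain determine its last state (Diaconis and Freedman, 1980). The present setting adds two difficulties. A real-valued unordered sample has infinite entropy, and a second, correlated series is observed in order.

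Quantitative results are available for independent rows. Han and Niles-Weed (2024) show that changing the law of one row moves the shuffled sample by $O(1/n)$ in squared total variation. Su et al. (2025) obtain the $1/n$ term of the information about one discrete message hidden among i.i.d. messages. Shvets (2026) linearizes the likelihood ratio for two independent groups on a finite alphabet. Harchaoui et al. (2024) find an additive leading term for conditional expectations given the two unordered halves of an i.i.d. paired sample.

Theorem 1 below identifies everything that survives the shuffle of a dependent real-valued series, including cases where the past and the future share information. Theorem 2 gives the $1/n$ term for serially dependent rows on a continuous state space, with feedback and confounding allowed.

## 2 Methodology

### 2.1 Structure

For a set of times $I$, let $M_I=\sum_{t\in I}\delta_{x_t}$ be the unordered collection of rows. The matrix $\tilde X_n$ consists of $M_{(-n,0]}$ and independent noise, so the information set in Definition 2 is equivalent to
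$$\mathcal G_n=\sigma\big(w_{(-n,0]},\,M_{(-n,0]}\big).$$
Define
$$V_n^{\rm full}=R(\xi_{(-n,0]}),\qquad V_n^{\rm perm}=R(\mathcal G_n),\qquad V_n^{\rm del}=R(w_{(-n,0]}).$$
These satisfy $V_n^{\rm full}\le V_n^{\rm perm}\le V_n^{\rm del}$. The outer two converge to $V^{\rm full}=R(\xi_{\le0})$ and $V^{\rm del}=R(w_{\le0})$.

### 2.2 Measuring the Surviving Influence

The classical effect is $V_n^{\rm del}-V_n^{\rm full}$ and the permuted effect is $V_n^{\rm perm}-V_n^{\rm full}$. Their difference,
$$L_n=V_n^{\rm del}-V_n^{\rm perm},$$
is the predictive ability that survives the shuffle.

Two simple classes of predictors serve as benchmarks. Let $V_n^{\rm sum}=R(w_{(-n,0]},\sum_{-n<t\le0}x_t)$. Let $V_n^{\rm add}$ be the least mean squared error of an additive predictor $b+\sum_{-n<t\le 0}u(x_t)$, where the number $b$ and the function $u$ may depend on $w_{(-n,0]}$. Both benchmarks lie between $V_n^{\rm perm}$ and $V_n^{\rm del}$.

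The sum matters when the cumulated series are cointegrated (Engle and Granger, 1987). This means that for a matrix $A=(A_x\;A_w)$ with $r\ge1$ independent rows,
$$A\xi_t=h_t-h_{t-1},\tag{1}$$
where the error-correction term $h_t\in\mathbb R^r$ is jointly stationary with $\xi_t$. Summing Equation 1 shows that $h_0-h_{-n}$ is unchanged by any shuffle. The case $r=0$, with $h_t$ absent, is allowed throughout.

## 3 Theory

Each of the following conditions describes a separate class of models.

**Condition 1.** The process $\xi_t$ is centered, stationary and Gaussian, with a spectral density $f$ such that $\log\det f$ is integrable. The maximal correlation between the linear spans of $w_{\le0}$ and $w_{>0}$ is less than one. The rows of $A$ form a basis of the cointegration space $\{a\in\mathbb R^{p+q}:\int_{-\pi}^{\pi}a^\top f(\omega)a\,\omega^{-2}d\omega<\infty\}$, and $h_t$ is the solution of Equation 1 in the closed linear span of $\xi$.

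The correlation requirement holds whenever the eigenvalues of the spectral density of $w_t$ are bounded above and away from zero. No mixing rate is imposed on $x_t$.

**Condition 2.** The process $(\xi_t,h_t)$ is stationary, $\mathbb E|\xi_0|^2<\infty$, and Equation 1 holds with $A_x$ of rank $r$. For some lag $\gamma\ge1$, the conditional law of $\xi_{t+1}$ given $(\xi_s,h_s)_{s\le t}$ has a uniformly bounded, everywhere positive Lebesgue density $k(\,\cdot\mid\xi_{(t-\gamma,t]},h_t)$.

This covers fully observed threshold autoregressions and threshold cointegration models (Balke and Fomby, 1997) with nondegenerate Gaussian noise, whenever they are stationary with finite variance.

**Condition 3.** The process $\xi_t$ is a stationary Markov chain with $\mathbb Ey_0^2<\infty$. Its transition density, with respect to a product $\mu\otimes\nu$ of probability measures for $x$ and $w$, lies in $[1/B,B]$.

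### 3.1 Asymptotic Properties

Let $\xi'$ be an independent copy of $\xi$, with error-correction term $h'$. It represents the oldest end of the record. All proofs are in the supplement.

#### 3.1.1 The Limit

**Theorem 1.** *Under Condition 1 or Condition 2,*
$$\lim_{n\to\infty}V_n^{\rm perm}=\lim_{n\to\infty}V_n^{\rm sum}=R\big(w_{\le0},\;w'_{>0},\;h_0-h_0'\big).\tag{2}$$
*The same holds with $y_1$ replaced by any square-integrable function of $\xi$.*

The information sets are nested, so the optimal predictors from the shuffled rows and from their sum differ by $o(1)$ in $L^2$. The last sentence of the theorem covers every forecast horizon and every conditional probability.

**Corollary 1.** *Under Condition 1 or Condition 2:*

1. *If $r=0$, then $L_n\to0$.*
2. *For every $r$, $\lim V_n^{\rm perm}>V^{\rm full}$ if and only if $V^{\rm del}>V^{\rm full}$.*
3. *Under Condition 1,*
$$L_n\to\kappa^\top(\Sigma_-+\Sigma_+)^{-1}\kappa,\tag{3}$$
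*where $\kappa={\rm Cov}(h_0,y_1\mid w_{\le0})$, $\Sigma_-={\rm Cov}(h_0\mid w_{\le0})$ and $\Sigma_+={\rm Cov}(h_0\mid w_{>0})$.*

In the Gaussian case, the two effects therefore have different limits exactly when an error-correction term helps to predict the response. This is the channel of causation associated with cointegration by Granger (1988).

#### 3.1.2 The Term of Order 1/n

Under Condition 3 nothing survives in the limit, but at the next order nonlinear additive statistics contribute. For $u\in L^2(\mu)$, define
$$m(u)=\sum_{t\le0}{\rm Cov}\big(y_1,u(x_t)\mid w_{\le0}\big),\qquad \Gamma(u)=\sum_{t\in\mathbb Z}\mathbb E\,{\rm Cov}\big(u(x_0),u(x_t)\mid w_{\mathbb Z}\big).$$

**Theorem 2.** *Under Condition 3, there is a constant $C$ depending only on $B$ such that for all $n$,*
$$0\le V_n^{\rm add}-V_n^{\rm perm}\le C\,\mathbb Ey_0^2/n^2.\tag{4}$$
*Moreover, with the supremum taken over nonconstant $u\in L^2(\mu)$,*
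$$\lim_{n\to\infty}nL_n=\Lambda:=\mathbb E\Big[\sup_u\frac{m(u)^2}{\Gamma(u)}\Big]<\infty.\tag{5}$$

## 4 Example Study

### 4.1 Two Systems with the Same Classical Effect

Let $x_t$ and $\varepsilon_t$ be independent Gaussian white noises with variances $1$ and $\sigma^2$, and let
$$y_t=x_{t-1}+\varepsilon_t-\varepsilon_{t-1}.\tag{6}$$
This system arises by differencing a random walk and a delayed, noisy measurement of it. Condition 1 holds with $r=1$ and $h_t=x_t-\varepsilon_t$. Since $y_1=h_0+\varepsilon_1$, the full-information error is $V^{\rm full}=\sigma^2$.

The filtering variance $P={\rm Var}(\varepsilon_0\mid y_{\le0})$ satisfies $1/P=1/\sigma^2+1/(1+P)$, that is, $P^2+P=\sigma^2$. By time reversal, $P$ also equals ${\rm Var}(\varepsilon_1\mid y_{\ge2})$. Hence
$$\kappa=\Sigma_-=V^{\rm del}-V^{\rm full}=1+P,\qquad \Sigma_+=\frac{P(1+\sigma^2)}{1+\sigma^2+P}<P.$$
By Equation 3, the surviving share of the classical effect is $\Sigma_-/(\Sigma_-+\Sigma_+)$. It always exceeds one half, and it tends to one as $\sigma\to0$.

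| $\sigma^2$ | $V^{\rm full}$ | $\lim V_n^{\rm perm}$ | $V^{\rm del}$ | Surviving share |
|---|---|---|---|---|
| 0.11 | 0.11 | 0.195 | 1.21 | 92% |
| 2 | 2 | 2.545 | 4 | 73% |
| 110 | 110 | 115.002 | 121 | 55% |

*Table 1: Limiting prediction errors for Equation 6, computed from Equation 3.*

Now change one sign, so that $y_t=x_{t-1}+\varepsilon_t+\varepsilon_{t-1}$. The values of $V^{\rm full}$ and $V^{\rm del}$ are unchanged, and the variable $x_0+\varepsilon_0$ is determined both by the past and by the future. However, $f$ is continuous and nonsingular at zero, so $r=0$ and nothing survives the shuffle.

### 4.2 Independent Covariates

Suppose Condition 3 holds with $w_t=y_t$ and the pairs $(x_t,y_{t+1})$ i.i.d. Let $\rho_j$ be their nontrivial nonlinear canonical correlations, and let $c_j$ be the covariance of the response with its $j$th normalized canonical variable. Then $m(u)={\rm Cov}(y_1,u(x_0))$ and $\Gamma(u)=\mathbb E\,{\rm Var}(u(x_0)\mid y_1)$. Diagonalizing gives
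$$V^{\rm del}-V^{\rm full}=\sum_j\rho_j^2c_j^2,\qquad \Lambda=\sum_j\frac{\rho_j^2c_j^2}{1-\rho_j^2}.$$
The order $1/n$ is thus attained whenever causality is present.

## 5 Discussion

In long records satisfying Condition 1 or 2, the permuted and classical definitions agree on the presence of causality. They can disagree substantially on its size for differenced cointegrated data. These statements concern the optimal predictor in Definition 2. They do not address the level of the test of Gade and Rodu (2023), whose fitted networks see one row at a time.

Some form of the density assumptions is necessary. If each row is augmented with a lag, becoming $(x_t,x_{t-1})$, and the values are distinct, then the shuffled rows chain together in only one way. In that case $V_n^{\rm perm}=V_n^{\rm full}$, and Definition 2 finds no causality at all.

Theorem 1 gives no rate of convergence, and Theorem 2 does not cover Gaussian autoregressions. Whether the correlation requirement in Condition 1 can be removed is left open.

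---

# SUPPLEMENTARY MATERIAL

## Theory Supplement

### Consequences of the Conditions

Write $\xi^{(n)}_t=\xi_{t-n}$, so that $\xi^{(n)}_1$ is the oldest row of the record. Let $\lambda$ be the standard Gaussian law on $\mathbb R^{p+q}$. A function is *local* if it depends on finitely many rows. Measurability statements hold up to null sets. Lemmas 1 to 5 assume Condition 1 or Condition 2.

Under Condition 1, let $H_-$ and $H_+$ be the closed linear spans of $\xi_{\le0}$ and $\xi_{>0}$. Let $W_-$, $W_+$ and $W$ be those of $w_{\le0}$, $w_{>0}$ and $w_{\mathbb Z}$. The correlation requirement gives
$$W_-\cap W_+=\{0\},\qquad W=W_-+W_+.\tag{7}$$
We use the following facts from Wiener and Masani (1957). If $\log\det f$ is integrable, the process is purely nondeterministic in both time directions, its innovation covariances are nonsingular, and its Wold factor has an outer determinant.

**Lemma 1.**

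1. *For bounded measurable $\Phi,\Phi'$, $\mathbb E[\Phi(\xi)\Phi'(\xi^{(n)})]\to\mathbb E\Phi\,\mathbb E\Phi'$.*
2. *The term $h_0$ is a function of $\xi_{\le0}$, and also of $\xi_{>0}$. The matrix $A_x$ has rank $r$.*
3. *Each block $\xi_{(0,m]}$ has an almost everywhere positive density given $\xi_{\le0}$, and also given $\xi_{>m}$.*
4. *${\rm KL}({\rm law}(\xi_{(0,n]})\,\|\,\lambda^{n})\le Cn$ for a constant $C$.*

*Proof.* Under Condition 1, covariances tend to zero by the Riemann–Lebesgue lemma, which gives part 1. Under Condition 2, $s_t=(\xi_{(t-\gamma,t]},h_t)$ is a Markov chain. Since $A$ has rank $r$, all its $(\gamma+1)$-step transition laws are equivalent to Lebesgue measure. By Doob's theorem such a chain converges in total variation to its stationary law, which gives part 1.

The variables $h_{-j}-h_0$, $j\ge1$, are functions of $\xi_{\le0}$. By ergodicity, their empirical law converges to the stationary law of $h$ translated by $-h_0$, and this identifies $h_0$. The future is treated in the same way.

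Under Condition 1, suppose $(0,b)$ is a cointegrating vector. Its error-correction term is an $L^2$ limit of averages of partial sums of $b^\top w_t$, taken in either time direction. It therefore lies in $W_-\cap W_+=\{0\}$, which forces $b=0$. This proves part 2.

Part 3 follows from the nonsingular innovations under Condition 1. Under Condition 2 the forward statement is immediate. By part 2 and the Markov property, conditioning $\xi_{(0,m]}$ on $\xi_{>m}$ is the same as conditioning it on $s_{m+\gamma}$. The pair $(\xi_{(0,m]},s_{m+\gamma})$ has a positive density, which gives the backward statement.

In both cases $\xi_1$ has a bounded density given the past and has finite variance. Hence $\mathbb E\,{\rm KL}({\rm law}(\xi_1\mid\xi_{\le0})\|\lambda)<\infty$. The chain rule and convexity give part 4. ∎

### Proofs

The proof of Theorem 1 passes to a limit in which the two ends of the record are independent. It then exchanges rows between the ends to eliminate everything except $h_0-h_0'$.

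We begin with a preparatory entropy estimate, in the tradition of Berbee and den Hollander (1989) and Georgii (1997). We use two standard facts (Pinsker, 1964): mutual information is continuous along increasing σ-fields, and it is the supremum of its values over finite partitions. Put
$$\mathcal C_t=\sigma(w_{\mathbb Z},x_{>t}),\qquad \mathcal A_n=\mathcal C_0\vee\sigma\big(M_{(-n,0]},\,x_{(-2n,-n]}\big).$$

**Lemma 2.** *The mutual information $\iota=I(x_0;\mathcal C_0)$ is finite. For every Borel set $E$, $\mathbb P(x_0\in E\mid\mathcal A_n)\to\mathbb P(x_0\in E\mid\mathcal C_0)$ in $L^1$.*

*Proof.* Let $\mu_0$ be the law of $x_0$. For a finite set of times $S$, define
$$D(S\mid\mathcal B)=\mathbb E\,{\rm KL}\big({\rm law}(x_S\mid\mathcal B)\,\|\,\mu_0^{S}\big).$$
This quantity increases with $\mathcal B$. The chain rule and Lemma 1(4) give
$$(n-2j)\,I\big(x_0;x_{(0,j]},w_{[-j,j]}\big)\le D\big((0,n]\mid w_{(0,n]}\big)\le{\rm KL}({\rm law}(\xi_{(0,n]})\|\lambda^n)\le Cn.$$
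Letting $n$ and then $j$ tend to infinity shows that $\iota\le C$.

The chain rule also gives $D((-2n,n]\mid\mathcal C_n)=3n\iota$, while
$$D((-2n,0]\mid\mathcal C_n)\ge D((-2n,0]\mid w_{\mathbb Z})=\sum_{j=0}^{2n-1}I(x_0;x_{(0,j]},w_{\mathbb Z})=2n\iota-o(n).$$
Subtracting, with $\mathcal B=\mathcal C_n\vee\sigma(x_{(-2n,0]})$, we obtain
$$D((0,n]\mid\mathcal B)\le n\iota+o(n).\tag{8}$$

To bound the left side from below, first reveal $M_{(0,n]}$ and then reveal $x_n,\dots,x_1$ in turn. Under $\mu_0^n$, the conditional law of $x_t$ at its turn is $M_{(0,t]}/t$. Discarding the contribution of the first step,
$$D((0,n]\mid\mathcal B)\ge\sum_{t=1}^n\mathbb E\,{\rm KL}\big({\rm law}(x_t\mid\mathcal B_t)\,\|\,M_{(0,t]}/t\big),\qquad \mathcal B_t=\mathcal C_t\vee\sigma(M_{(0,t]},x_{(-2n,0]}).$$

Fix a finite partition of $\mathbb R^p$, let $\alpha_t$ be the cell containing $x_t$, and write $\mathsf H$ for Shannon entropy. By data processing, the $t$th term is at least
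$$\mathbb E\big[-\log\big(M_{(0,t]}(\alpha_t)/t\big)\big]-\mathsf H(\alpha_t\mid\mathcal B_t).$$
By stationarity, the ergodic theorem and Fatou's lemma, the expectation has lower limit at least $\mathsf H(\alpha_0)$ as $t\to\infty$. For $1\le t\le n$, the field $\mathcal B_t$ contains the translate of $\mathcal A_n$ to time $t$. Hence $\mathsf H(\alpha_t\mid\mathcal B_t)\le\mathsf H(\alpha_0\mid\mathcal A_n)$.

Equation 8 now gives $\limsup I(\alpha_0;\mathcal A_n)\le\iota$, that is,
$$\limsup_n I(\alpha_0;\mathcal A_n\mid\mathcal C_0)\le\iota-I(\alpha_0;\mathcal C_0).$$
The right side is arbitrarily small for a suitable partition refining $\{E,E^c\}$. Pinsker's inequality completes the proof. ∎

Next we construct the limit. Let $F_n$ be $\mathcal G_n$-measurable with $|F_n|\le1$. By tightness and Lemma 1(1), every subsequence has a further subsequence along which $(F_n,\xi,\xi^{(n)})$ converges in law to some $(F_\infty,\xi,\xi')$, with $\xi'$ independent of $\xi$. Put $F=\mathbb E[F_\infty\mid\xi,\xi']$. Along this subsequence,
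$$\mathbb E\big[F_n\Phi(\xi)\Phi'(\xi^{(n)})\big]\to\mathbb E\big[F\,\Phi(\xi)\Phi'(\xi')\big]\tag{9}$$
for bounded continuous $\Phi,\Phi'$. The laws of $\xi$ and $\xi^{(n)}$ do not depend on $n$. Approximation in $L^1$ therefore extends Equation 9 to any pair with one factor integrable and the other bounded.

**Lemma 3.** *Every such limit $F$ has the following properties.*

1. *It is a function of $(\xi_{\le0},\xi'_{>0})$.*
2. *It is also a function of $(w_{\mathbb Z},x_{>0},w'_{\mathbb Z},x'_{\le0})$.*
3. *As a function of $(\xi_{\le0},\xi'_{>0})$, it is invariant under every permutation of finitely many of the rows $x_{\le0},x'_{>0}$, including permutations that exchange rows between the two copies.*

*Proof.* If $\Phi'$ is local, then $F_n\Phi'(\xi^{(n)})$ is a function of $\xi_{\le0}$ for large $n$. We may then replace $\Phi$ by $\mathbb E[\Phi\mid\xi_{\le0}]$ in Equation 9, which shows that $F=\mathbb E[F\mid\xi_{\le0},\xi']$.

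Now let $\Phi'$ depend on the rows $[-m,m]$, let $t\le0$, and let $b$ be bounded and $\mathcal C_t$-measurable. For large $n$, the product $F_nb\,\Phi'(\xi^{(n)})$ is measurable for the translate of $\mathcal A_{n-m+t}$ to time $t$. Lemma 2 gives
$$\mathbb E\Big[F\,b\,\Phi'(\xi')\big(1_E(x_t)-\mathbb P(x_t\in E\mid\mathcal C_t)\big)\Big]=0.$$
Hence $\mathbb E[F\mid\mathcal C_{t-1},\xi']=\mathbb E[F\mid\mathcal C_t,\xi']$ for every $t\le0$. Letting $t\to-\infty$ gives $F=\mathbb E[F\mid\mathcal C_0,\xi']$.

These arguments use only parts 1 and 4 of Lemma 1, which are preserved by time reversal. Their mirror images therefore hold for $\xi'$. Conditional expectations acting on different independent copies commute, and parts 1 and 2 follow.

For part 3, fix $m$. Let $Z$ be the density of $\lambda^m$ relative to the law of $\xi_{(-m,0]}$ given $\xi_{\le-m}$. Define $Z'$ likewise for $\xi'_{(0,m]}$ given $\xi'_{>m}$. By Lemma 1(3), weighting the law of $(\xi_{\le0},\xi'_{>0})$ by $ZZ'$ gives an equivalent law $\tilde{\mathbb P}$. Under it, these $2m$ rows are i.i.d. with law $\lambda$, independently of the rest. Let $\tilde{\mathbb P}_n$ be the law of the record after its first and last $m$ rows are resampled from $\lambda$.

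We claim that for bounded local functions $\Phi$ of $\xi_{\le0}$ and $\Phi'$ of $\xi'_{>0}$,
$$\tilde{\mathbb E}_n[F_n\Phi\Phi']\to\tilde{\mathbb E}[F\Phi\Phi'].\tag{10}$$
Choose a bounded local $\bar Z'$ within $\epsilon$ of $Z'$ in $L^1$, and consider $\mathbb E[F_n(\Phi Z)(\xi)(\Phi'\bar Z')(\xi^{(n)})]$. By Equation 9 it converges to $\tilde{\mathbb E}[F\Phi\Phi']+O(\epsilon)$.

On the other hand, the factor $Z$ exactly resamples the last $m$ rows, which $\bar Z'$ does not involve when $n$ is large. After this resampling the remaining factors are bounded, so $\bar Z'$ can be replaced by $Z'$ at cost $O(\epsilon)$. That factor exactly resamples the first $m$ rows. The expectation thus equals $\tilde{\mathbb E}_n[F_n\Phi\Phi']+O(\epsilon)$, which proves Equation 10.

A permutation of the $2m$ resampled $x$ rows preserves $F_n$, $\tilde{\mathbb P}_n$ and $\tilde{\mathbb P}$. Apply Equation 10 to products of bounded functions of single coordinates, a class closed under such permutations. It follows that the signed measure $F\,d\tilde{\mathbb P}$ is invariant, and hence so is $F$. ∎

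The Gaussian case needs a fact about linear prediction. Since the innovations are nonsingular, for every $m$ each $g\in H_-$ is uniquely a linear combination of $\xi_{(-m,0]}$ plus an element of the closed span of $\xi_{\le-m}$. This defines the *coefficients* of $g$ on all rows $t\le0$. Coefficients in $H_+$ are defined likewise.

**Lemma 4.** *Under Condition 1, an element of $H_-$ whose coefficients on every $x_t$ vanish lies in $W_-$. The same holds for $H_+$ and $W_+$.*

*Proof.* Let $\mathsf L$ be the lag operator, and write the Wold representation $\xi_t=\Psi(\mathsf L)e_t$ with orthonormal innovations. Then $g=G(\mathsf L)e_0$ for a row vector $G$ in the Hardy space $\mathcal H^2$. The coefficients of $g$ are the Taylor coefficients of $\phi=G\Psi^{-1}$.

We use the Smirnov class $\mathcal N^+$. It is an algebra containing $\mathcal H^2$ and the reciprocals of outer functions, and its members with square-integrable boundary values lie in $\mathcal H^2$ (Duren, 1970, Section 2.5). Since $\det\Psi$ is outer, $\phi$ has entries in $\mathcal N^+$. By hypothesis $\phi=(0,\phi_w)$.

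Let $w_t=\Psi_1(\mathsf L)\eta_t$ be the Wold representation of $w$, again with orthonormal innovations. Then $\eta_t=\Theta(\mathsf L)e_t$ with $\Theta\Theta^*=I$ on the circle, and $G=\phi_w\Psi_1\Theta$. The row $\phi_w\Psi_1$ lies in $\mathcal N^+$ and has the same boundary norm as $G$, so it lies in $\mathcal H^2$. Thus $g=(\phi_w\Psi_1)(\mathsf L)\eta_0\in W_-$. Time reversal gives the second statement. ∎

The next lemma is the central step. It uses the exchange of rows between the two ends to identify the limit.

**Lemma 5.** *Every limit $F$ is measurable for $\mathcal S=\sigma(w_{\le0},w'_{>0},h_0-h_0')$.*

*Proof under Condition 2.* Let $Q_h$ be the law of $\xi_{>0}$ started from $h_0=h$ with all lagged rows set to zero. The law of $\xi_{>0}$ given $\xi_{\le0}$ is equivalent to $Q_{h_0}$, because only the first $\gamma$ transition densities differ. The law of $\xi$ is therefore equivalent to one under which past and future are conditionally independent given $h_0$.

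Under that law, a function of the past that is also a function of $(w_{\le0},\xi_{>0})$ is a function of $(w_{\le0},h_0)$. The mirror statement holds too. Applying these to the two copies in Lemma 3(1, 2) gives
$$F=\varphi(w_{\le0},w'_{>0},h_0,h_0').$$

Now $h_0=h_{-2}+A(\xi_{-1}+\xi_0)$ and $h_0'=h_1'-A\xi_1'$. Here $h_{-2}$ is a function of $\xi_{\le-2}$ and $h_1'$ is a function of $\xi'_{>1}$. Exchanging $x_0$ with $x_1'$ adds the same vector $\delta=A_x(x_1'-x_0)$ to both $h_0$ and $h_0'$.

Work under $\tilde{\mathbb P}$ with $m=2$, and condition on all coordinates except $x_{-1},x_0,x_1'$. Since $A_x$ has rank $r$, the triple $(h_0,h_0',\delta)$ is a nondegenerate Gaussian vector. By Lemma 3(3), $\varphi(\cdot,h,h')=\varphi(\cdot,h+\delta,h'+\delta)$ for almost every $(h,h',\delta)$. By Fubini's theorem, $\varphi$ depends on $(h,h')$ only through $h-h'$. ∎

*Proof under Condition 1.* **Step 1: invariance under translations with zero sum.** The matrix $\Sigma_*={\rm Cov}(x_0\mid\mathcal C_0)$ is nonsingular because $\iota<\infty$. For $c\in\mathbb R^p$, let
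$$v_t={\rm Cov}\big(\xi_t,\;c^\top(x_0-\mathbb E[x_0\mid\mathcal C_0])\big).$$
Translation of $\xi$ by $v$ preserves null sets, by the Cameron–Martin theorem. It fixes $w_{\mathbb Z}$ and $x_{>0}$, so it preserves $F$ by Lemma 3(2). It moves $x_0$ by $\Sigma_*c$.

Regard $F$ as a function of $(\xi_{\le0},\xi'_{>0})$. The invertible maps of this space that preserve both the null sets and $F$ form a group. The group contains translation by $v$, extended by zero on $\xi'$. By Lemmas 1(3) and 3(3), it contains all finite permutations of $x$ rows.

Let $\pi$ exchange $x_0$ and $x_1'$. Conjugating by $\pi$ shows that the group contains translation by $\pi v$, and hence translation by $v-\pi v$. This last map adds $\Sigma_*c$ to $x_0$, subtracts it from $x_1'$, and changes nothing else. Further conjugations and compositions show that $F$ is invariant under every finitely supported translation of the $x$ rows whose total is zero.

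**Step 2: reduction to linear variables.** Identify $(g,g')\in H_-\oplus H_+$ with the variable $g(\xi)+g'(\xi')$. For such a variable $U$, let $v^U$ be its sequence of covariances with the coordinates. The Cameron–Martin formula reads
$$\mathbb E F(\,\cdot+v^U)=\mathbb E\big[F\,e^{U-\|U\|^2/2}\big].\tag{11}$$
Every finitely supported translation equals $v^d$ for a finite combination $d$ of forward innovations of $\xi$ and backward innovations of $\xi'$. Let $N$ be the closed span of the $d$ corresponding to the translations in Step 1.

By Step 1 and continuity, the right side of Equation 11 is unchanged when $U$ is replaced by its projection onto $N^\perp$. That replacement takes the conditional expectation of the exponential given $\sigma(N^\perp)$. The exponentials span a dense subspace of $L^2$, so $F$ is $\sigma(N^\perp)$-measurable.

**Step 3: identification of $N^\perp$.** Let $(g,g')\in N^\perp$. Its inner product with such a $d$ is the pairing of its coefficients with $v^d$. Hence $g$ and $g'$ have one common coefficient vector $c$ on every $x$ row. Let $T$ be the shift $T\xi_t=\xi_{t+1}$. Lemma 4, applied to $c^\top x_0-(g-T^{-1}g)$ and to $c^\top x_1-(g'-Tg')$, gives
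$$c^\top x_0-(g-T^{-1}g)\in W_-,\qquad c^\top x_0+(g'-T^{-1}g')\in T^{-1}W_+.\tag{12}$$
Subtracting shows that $(1-T^{-1})(g+g')\in W$. The component of $g+g'$ orthogonal to $W$ is thus $T$-invariant, and it vanishes because the spectrum is absolutely continuous.

By Equation 7, $g+g'=g_-+g_+$ with $g_\pm\in W_\pm$. Put $h=g-g_-=g_+-g'$. Equation 12 gives
$$c^\top x_0-(h-T^{-1}h)\in W_-\cap T^{-1}W_+={\rm span}(w_0),$$
where the equality again uses Equation 7. So $h-T^{-1}h=a^\top\xi_0$ for some $a$. By the spectral representation, $a$ lies in the cointegration space, and $h$ is a linear combination of the entries of $h_0$. Finally,
$$g(\xi)+g'(\xi')=g_-(\xi)+g_+(\xi')+h(\xi)-h(\xi'),$$
which is $\mathcal S$-measurable. ∎

Theorem 1 follows by matching Lemma 5 with a predictor built from the sum.

*Proof of Theorem 1.* Let $Y$ be a function of $\xi$ and put $\bar Y=\mathbb E[Y\mid\mathcal S]$. First suppose $|Y|\le1$. Take $F_n=\mathbb E[Y\mid\mathcal G_n]$, and pass to a subsequence along which $\|F_n\|_2$ tends to its upper limit $\ell$ and the limit $F$ exists. Then $\|F\|_2\le\|F_\infty\|_2=\ell$. Equation 9 and Lemma 5 give
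$$\ell^2=\lim\mathbb E[F_nY]=\mathbb E[FY]=\mathbb E[F\bar Y]\le\ell\,\|\bar Y\|_2.$$
Thus $\limsup\|\mathbb E[Y\mid\mathcal G_n]\|_2\le\|\bar Y\|_2$, and truncation extends this to all $Y\in L^2$. Equivalently, the risk given $\mathcal G_n$ has lower limit at least $\mathbb E(Y-\bar Y)^2$.

Conversely, approximate $\bar Y$ in $L^2$ by a bounded continuous function $\psi(w_{(-m,0]},w'_{(0,m]},h_0-h_0')$. By Equation 1, the predictor $\psi(w_{(-m,0]},w_{(-n,-n+m]},h_0-h_{-n})$ depends only on $w_{(-n,0]}$ and the sum of the $x$ rows. By Lemma 1(1), its risk tends to $\mathbb E(Y-\psi)^2$. The risk given the sum therefore has upper limit at most $\mathbb E(Y-\bar Y)^2$. It is never smaller than the risk given $\mathcal G_n$, so both converge to that value. ∎

*Proof of Corollary 1.* Part 1 holds because $w'$ is independent of $\xi$.

For part 2, put $Y=\mathbb E[y_1\mid\xi_{\le0}]$. If $\lim V_n^{\rm perm}=V^{\rm full}$, then $Y=\varphi(w_{\le0},w'_{>0},h_0-h_0')$ for some $\varphi$. By Lemma 1(2, 3), $h_0'=h_1'-A\xi_1'$ has a positive density given $(\xi,w'_{>0})$. Hence $\varphi$ is almost everywhere constant in its last argument. Independence of the copies then makes $Y$ a function of $w_{\le0}$, so $V^{\rm del}=V^{\rm full}$. The converse follows from $V_n^{\rm full}\le V_n^{\rm perm}\le V_n^{\rm del}$.

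For part 3, the residual of $h_0-h_0'$ after regression on $(w_{\le0},w'_{>0})$ has covariance $\Sigma_-+\Sigma_+$. This matrix is nonsingular by the positive density just noted. The covariance of the residual with $y_1$ is $\kappa$, and Gaussian regression gives Equation 3. ∎

The proof of Theorem 2 is independent of the preceding lemmas. It averages over exchanges of one row with distant rows, gaining a factor $n^{-1/2}$, and then does so a second time.

Condition on $w_{(-n,0]}$ and assume $n$ exceeds an absolute constant, since Equation 4 is otherwise trivial. The rows $x_{(-n,0]}$ have a $\mu^n$-density proportional to $\prod_t\psi_t(x_t,x_{t+1})$, with $B^{-2}\le\psi_t\le B^2$. Write $\mathbf E$ for expectation under this law, and $\mathbf E_S$ for conditional expectation given the rows outside $S$. Let $p_t$ be the marginal density of $x_t$. Let $q_t$ be its conditional density given all other rows, which is a function of $x_{t-1},x_t,x_{t+1}$.

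Constants $C$ and $\theta<1$ now depend only on $B$. The densities $p_t$ and $q_t$ lie in $[1/C,C]$. We use the standard forgetting property of such chains (Cappé et al., 2005, Section 4.3): conditioning on rows at distance at least $j$ from an interval, or changing bounded positive factors there, multiplies the density of that interval by $1+O(\theta^j)$.

Call $Y$ *centered at $t$* if $\mathbf E_{\{t\}}Y=0$. An interval carrying such a function is always taken to include $t$ and its neighbors.

**Lemma 6.** *Let $Y$ be bounded, have mean zero, and depend on an interval of length $\ell$. Then $Y=\sum_i\mathcal L_iY$, where $\mathcal L_iY$ is centered at a site $t_i$ and depends on an interval of length $\ell_i$. The linear maps $\mathcal L_i$ depend on $Y$ only through its interval, and $\sum_i\ell_i^{\,e}\|\mathcal L_i\|_{\infty\to\infty}\le C\ell^{e+1}$ for $e=1,2$.*

*Proof.* Let $S_j$ be the $j$-neighborhood of the interval within the record, with $S_{-1}=\emptyset$. Then $Y$ is the finite sum of the functions $Y_j=\mathbf E_{S_{j-1}}Y-\mathbf E_{S_j}Y$, $j\ge0$. Each depends only on $S_{j+1}$, satisfies $\mathbf E_{S_j}Y_j=0$, and is bounded by $C\theta^j\|Y\|_\infty$.

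Write $S_j=[a,b]$, and let $p$ denote densities conditional on the rows outside $S_j$. For $a-1\le t\le b$, put
$$Z_t=\frac{p(x_{[a,t]})\,p(x_{(t,b]})}{p(x_{[a,b]})}\;\mathbf E_{[a,t]}Y_j.$$
The ratio is at most $C$, since a single factor $\psi_t$ joins the two blocks. Also $Z_{a-1}=Y_j$ and $Z_b=0$.

Multiplying either $Z_{t-1}$ or $Z_t$ by $p(x_{[a,b]})$ and integrating over $x_t$ gives $p(x_{[a,t)})\,p(x_{(t,b]})\,\mathbf E_{[a,t]}Y_j$. So $Z_{t-1}-Z_t$ is centered at $t$. These at most $\ell+2j$ differences sum to $Y_j$, and summing over $j$ gives the bound. ∎

The next lemma shows that, up to $O(1/n)$, the shuffled rows see a single-site function only through its covariance with the empirical measure. Let $J$ and $J'$ be the sites congruent to $0$ and $2$ modulo $4$. Define
$$\|Y\|_*=\big\|\mathbf E[Y\mid M_{(-n,0]}]\big\|_2,\qquad \beta Y(\zeta)=\sum_sp_s(\zeta)\,\mathbf E[Y\mid x_s=\zeta].$$
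For a function $b(\zeta;x)$ of one extra point $\zeta$ and the rows $x$, define
$$\mathcal U b=\frac1{|J|}\sum_{s\in J}\frac{b(x_s;x)}{q_s}.$$

**Lemma 7.** *If $Y$ is a bounded function of one row with mean zero, then $\|Y-\mathcal U\beta Y\|_*\le C\|Y\|_\infty/n$.*

*Proof.* **Step 1: the exchange identity.** Let $Y$ be any function centered at $t$, and put $a=q_tY$. Let $K$ be a set of mutually nonadjacent sites on which $Y$ does not depend, none equal or adjacent to $t$. For $s\in K$, let $a^{(s)}$ be $a$ with $x_s$ substituted for $x_t$.

Weighting the law by $1/(q_sq_t)$ makes $x_s,x_t$ i.i.d. with law $\mu$, independently of the rest. Exchanging them shows that $\|(a-a^{(s)})/(q_sq_t)\|_*=0$. Hence $Y$ has the same conditional expectation given $M_{(-n,0]}$ as
$$\frac1{|K|}\sum_{s\in K}\Big[\frac{a^{(s)}}{q_sq_t}-Y\Big(\frac1{q_s}-1\Big)\Big].\tag{13}$$
The $s$th bracket is centered at $s$, does not depend on the other sites of $K$, and has $L^2$ norm at most $C\|Y\|_2$. The brackets are therefore orthogonal, and $\|Y\|_*\le C|K|^{-1/2}\|Y\|_2$.

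Suppose in particular that $Y$ depends only on an interval of length at most $n/100$ around $t$ and on the sites within distance one of $J$. Taking $K$ to be the part of $J'$ outside the interval gives
$$\|Y\|_*\le Cn^{-1/2}\|Y\|_2.\tag{14}$$

**Step 2: a bound on $\mathcal U$.** Let $b(\zeta;x)$ be bounded, have $\mu$-integral zero in $\zeta$, and depend on $x$ through an interval of length $\ell$. Suppose first that every $b(\zeta;\cdot)$ is centered at one site $t$.

Remove from $\mathcal Ub$ the terms with $s$ within distance one of the interval, at cost $C\ell\|b\|_\infty/n$. The remaining terms are orthogonal as in Step 1, so together they have $L^2$ norm at most $C\|b\|_\infty n^{-1/2}$. They are also centered at $t$. Equation 14 gives $\|\mathcal Ub\|_*\le C\ell\|b\|_\infty/n$. For $\ell>n/100$ this bound is trivial.

If we assume only that $\mathbf Eb(\zeta;\cdot)=0$ for every $\zeta$, we apply Lemma 6 for each $\zeta$. Its maps are built from conditional expectations and multiplications, so they preserve the zero integral in $\zeta$. This gives
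$$\|\mathcal Ub\|_*\le C\ell^2\|b\|_\infty/n.\tag{15}$$

**Step 3: functions centered at a site.** Let $Y$ be centered at $t$ and depend on an interval of length $\ell\le n/100$. Use Equation 13, with $K$ the sites of $J$ at distance more than one from the interval.

The average of the terms $Y(1/q_s-1)$ is centered at $t$ and has $L^2$ norm at most $C\|Y\|_\infty n^{-1/2}$. By Equation 14 it contributes at most $C\|Y\|_\infty/n$.

The average of the other terms is within $C\ell\|Y\|_\infty/n$ of $\mathcal Ub$, where $b(\zeta;x)=a|_{x_t=\zeta}/q_t(x)$. Since $\mathbf E_{\{t\}}(1/q_t)=1$, and $\mathbf E[Y\mid x_s]=0$ for $s\ne t$,
$$\mathbf Eb(\zeta;\cdot)=\mathbf E\big[a|_{x_t=\zeta}\big]=p_t(\zeta)\,\mathbf E[Y\mid x_t=\zeta]=\beta Y(\zeta).$$
Applying Equation 15 to $b-\beta Y$ gives $\|Y-\mathcal U\beta Y\|_*\le C\ell^2\|Y\|_\infty/n$. This too is trivial for $\ell>n/100$.

Finally, decompose a mean-zero function of one row by Lemma 6 with $e=2$, and use the linearity of $\mathcal U\beta$. ∎

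*Proof of Theorem 2.* The function $g(x)=\mathbb E[y_1\mid x_0=x,w_0]$ satisfies $\|g\|_\infty\le B^2\mathbb E|y_0|$. By the Markov property, the optimal predictor given $\mathcal G_n$ is $\mathbf E[g(x_0)\mid M_{(-n,0]}]$. The optimal additive predictor is the projection of $g(x_0)$ onto additive statistics.

On the mean-zero subspace of $L^2(\mu)$, define the self-adjoint operator $\Gamma_n$ by
$$\langle u,\Gamma_nu\rangle=n^{-1}\mathbf{Var}\sum_tu(x_t).$$
Forgetting gives $\Gamma_n\le C$. Conditioning on the rows outside $J$ makes the rows in $J$ independent with densities at least $1/C$, so $\Gamma_n\ge1/C$.

Put $m_n=\beta(g(x_0)-\mathbf Eg(x_0))$. By forgetting, $\|m_n\|_\infty\le C\|g\|_\infty$. The additive projection uses the function $u=\Gamma_n^{-1}m_n/n$, so $\|u\|_2\le C\|g\|_\infty/n$. Separating the diagonal terms in the normal equation gives
$$m_n(\zeta)=\sum_t\beta\big(u(x_t)-\mathbf Eu(x_t)\big)(\zeta)=u(\zeta)\sum_tp_t(\zeta)+O\big(n\|u\|_{L^1(\mu)}\big).$$
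Hence $\|u\|_\infty\le C\|g\|_\infty/n$.

The residual
$$\Delta=g(x_0)-\mathbf Eg(x_0)-\sum_t\big(u(x_t)-\mathbf Eu(x_t)\big)$$
satisfies $\beta\Delta=0$. Applying Lemma 7 to each of its $n+1$ terms gives
$$\|\Delta\|_*=\|\Delta-\mathcal U\beta\Delta\|_*\le\frac Cn\big(\|g\|_\infty+n\|u\|_\infty\big)\le\frac{C\|g\|_\infty}{n}.$$
Since $V_n^{\rm add}-V_n^{\rm perm}=\mathbb E\|\Delta\|_*^2$, this proves Equation 4. It also shows that
$$nL_n=\mathbb E\langle m_n,\Gamma_n^{-1}m_n\rangle+O(1/n).\tag{16}$$

It remains to pass to the limit. Conditioning on $w_{\le0}$ or $w_{\mathbb Z}$ in place of $w_{(-n,0]}$ changes only bounded positive factors at the ends of the record. A covariance between functions of $x_s$ and $x_t$ with unit $L^2(\mu)$ norms is $O(\theta^{|s-t|})$. It changes by $O(\theta^j)$ when both sites are at distance at least $j$ from the altered ends.

These bounds show that $m_n$ converges in $L^2(\mu)$ to the vector representing the functional $m$. They also show that $\Gamma_nu=n^{-1}\sum_t\chi_t+O(\|u\|_2/n)$, where $\chi_t$ represents the functional
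$$v\mapsto\sum_{s\in\mathbb Z}{\rm Cov}\big(u(x_t),v(x_s)\mid w_{\mathbb Z}\big).$$

The sequence $\chi_t$ is bounded, stationary and ergodic in $L^2(\mu)$. Apply the ergodic theorem to a countable dense set of $u$. Almost surely, $\Gamma_n$ converges strongly to the operator $\Gamma$ of the quadratic form $\Gamma(u)$. Since $1/C\le\Gamma_n\le C$, the inverses converge strongly too.

By bounded convergence, the right side of Equation 16 tends to $\mathbb E\langle m,\Gamma^{-1}m\rangle=\Lambda$. ∎
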